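# How stable can the decision of an ensemble of i.i.d. classifiers be? A sharp bound for any number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ classifiers with i.i.d. outputs, combined by an arbitrary symmetric rule. Let $\mu_1\ge\dots\ge\mu_r$ be the probabilities of the $r$ possible decisions, and let
$$\Psi(\mu)=\sum_{j=1}^r\mu_j\log\frac1{\mu_1+\dots+\mu_j}.$$
We prove that, for fixed $r$ and $m/n\to1$, every decision based on the first $m$ classifiers differs from the full decision with probability at least $(1-m/n)(\Psi(\mu)-o(1))$. The maximum combining rule attains this constant for a suitable law of the outputs. For an ensemble of Poisson size we obtain an exact inequality: the expected number of classifiers whose removal changes the decision is at least $\Psi(\mu)$. This value is attained whenever the mean size is at least $\log(1/\mu_1)$. In that range it is therefore the least boundary of a partition of Poisson space into any number of parts of given measures.

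**Keywords:** combining classifiers, ensembles, maximum combining rule, extreme values, isoperimetric inequalities, Poisson space

## 1 Introduction

The outputs of an ensemble can be combined by their sum, product, median, maximum or minimum, or by a vote [14]. Whichever rule is used, one would like to reach the same decision without running every classifier. For votes, stopping strategies are given in [11, 13].

Ferreira and Alexandre [8] treat the maximum rule. They stop at the first classifier whose confidence exceeds a high level, and they estimate the probability of stopping within the first $nk$ classifiers with a decision that differs from the full one. They end by proposing the same study for the average.

We ask how far the probability of a different decision can be lowered when the combining rule, the law of the outputs and the early decision are all free. A constant rule never changes its decision, so we fix the probabilities of the $r$ decisions. We find the optimum to first order as $k\to1$. It is attained by the maximum rule with $r-1$ levels of the kind used in [8].

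The underlying problem is isoperimetric. With two classes and one replaced classifier, it is a continuous form of the Kleitman–West problem, studied by Ahlswede and Katona [1], Harper [10] and recently Zeng [17]. Isoperimetric bounds for a single event of Poisson space appear in [12]. We do not claim the two-class case as new.

Our contribution concerns $r\ge3$, where we know of no earlier sharp bound. It does not follow by merging classes into two groups. For equally likely classes, even the exact two-class inequality yields at most the constant $(1-1/r)\log2$, whereas the true constant is $r^{-1}\log(r^r/r!)$, which tends to $1$. The corresponding partition problem in Gaussian space is the multi-bubble problem, solved by Milman and Neeman [15]. For rules that must return one of their inputs, the closest result is the optimality of min-wise sampling [4]. Our rules are not restricted in this way.

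Section 2 fixes the notation and poses three questions. Section 3 describes the extremal ensemble, and section 4 proves the lower bounds. Section 5 gives numerical examples and section 6 concludes.

## 2 Notation

There are $r\ge2$ classes. The output of classifier $i$, for instance its vector of *a posteriori* probabilities, is denoted by $Z_i$. We assume that $Z_1,Z_2,\dots$ are i.i.d. with values in an arbitrary measurable space. The assumption concerns the whole outputs, and not only their largest entries. If the outputs are i.i.d. only conditionally on the pattern, our results apply to each pattern separately.

A *combining rule* is a sequence of measurable functions $f_t$, $t\ge0$, with values in $\{1,\dots,r\}$, where $f_t$ is symmetric in its $t$ arguments. No relation between different $f_t$ is required. The decision of the first $t$ classifiers is
$$D_t=f_t(Z_1,\dots,Z_t).$$
An *early decision* $\hat D$ is any function of $Z_1,\dots,Z_m$ and of independent randomness. This covers every stopping procedure that uses at most the first $m$ classifiers.

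Logarithms are natural, and $\phi(u)=u\log(1/u)$ with $\phi(0)=0$. Given a probability vector $\mu$, we number the classes so that $\mu_1\ge\dots\ge\mu_r$ and put $S_0=0$ and $S_j=\mu_1+\dots+\mu_j$. Summation by parts gives two forms of our constant:
$$\Psi(\mu)=\sum_{j=1}^r\mu_j\log\frac1{S_j}=\sum_{j=2}^rS_{j-1}\log\frac{S_j}{S_{j-1}}.\tag{1}$$
The function $\Psi$ is continuous because $S_1\ge1/r$. Also $0\le\Psi\le\int_0^1\log(1/u)\,du=1$.

Call a classifier *decisive* if removing it changes the decision. For a given law $\mu$ of the decision, we ask:

- How small can the expected number of decisive classifiers be?
- How small can $P(\hat D\ne D_n)$ be when $m/n$ is close to $1$?
- Can another combining rule reach lower values than the maximum can?

## 3 The model

We first describe the ensemble that will be shown to be extremal. Let $Y_i$ be the largest *a posteriori* probability given by classifier $i$, with a continuous distribution function $F$ on $(1/2,1)$. Choose levels
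$$-\infty=y_0\le y_1\le\dots\le y_{r-1}\le y_r=+\infty,$$
and let classifier $i$ give the probability $Y_i$ to class $j$ when $y_{j-1}<Y_i\le y_j$. The maximum rule follows the most confident classifier, so
$$D_t\le j\iff Y_1,\dots,Y_t\le y_j,$$
with $D_0=1$. Put $\tau_j=\log(1/S_j)$. Each level will have about $\tau_j$ expected exceedances, as the single level of [8] has about $\tau$.

*Poisson size.* Let $N$ be Poisson with mean $\lambda\ge\tau_1$, independent of the outputs, and take $1-F(y_j)=\tau_j/\lambda$. Then $P(D_N\le j)=e^{-\tau_j}=S_j$, so $D_N$ has law $\mu$. One more classifier overturns the decision $j$ exactly when it exceeds $y_j$. Hence
$$\lambda P(D_{N+1}\ne D_N)=\sum_j\mu_j\tau_j=\Psi(\mu).\tag{2}$$

*Fixed size.* Take $F(y_j)=e^{-\tau_j/n}$, so that $D_n$ has law $\mu$, and write $\varepsilon=1-m/n$. We split according to the class chosen by the last $n-m$ classifiers. For $j\ge2$ we have $S_j^\varepsilon-S_{j-1}^\varepsilon\le\varepsilon\log(S_j/S_{j-1})$ and $S_{j-1}\ge1/r$. Therefore
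$$P(D_m\ne D_n)=\sum_{j=2}^rS_{j-1}^{1-\varepsilon}\,(S_j^\varepsilon-S_{j-1}^\varepsilon)\le\varepsilon\,r^\varepsilon\,\Psi(\mu).\tag{3}$$
The procedure of [8], run with the level $y_{r-1}$ and truncated at $m$ classifiers, returns exactly $D_m$.

## 4 Theoretical results

The lower bound has two parts. We first treat the situation in which each class has its own independent source of evidence. We then transform an arbitrary rule into that situation, at an entropy cost paid for by its decisive classifiers.

The variables $q_j$ in the first lemma are the interim winning probabilities of auction theory [5]. The choice of weights in its proof is a standard device [2].

**Lemma 4.1** *Let $\xi^1,\dots,\xi^r$ be independent random variables. Let $J$ be a random class with law $\mu$, defined on the same space, and put $q_j=P(J=j\mid\xi^j)$. Then*
$$\sum_jE\phi(q_j)\ge\Psi(\mu).$$

**Proof:** We discard the classes with $\mu_j=0$. The first step is to replace $J$ by the decision of a maximum rule.

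Fix $\delta>0$ and put $\tilde q_j=q_j+V_j$, where the $V_j$ are uniform on $[\delta,2\delta]$ and independent of each other and of everything else. The variables $\log\tilde q_j$ are bounded and independent, and have continuous laws. Consider
$$w\longmapsto E\max_j(\log\tilde q_j+w_j)-\sum_j\mu_jw_j,\qquad w\in\mathbb R^r.$$
This function is differentiable, since ties have probability zero. It is unchanged when a constant is added to all the $w_j$, and it tends to infinity with $\max_jw_j-\min_jw_j$. So it has a minimizer $w$.

Put $T_j=\log\tilde q_j+w_j$, and let $K$ be the index of the largest $T_j$. The gradient vanishes at $w$, which says that $K$ has law $\mu$. From $T_J\le T_K$ and $Ew_J=Ew_K$ we get
$$-\sum_jE\phi(q_j)=E\log q_J\le E\log\tilde q_J\le E\log\tilde q_K.$$
Let $\rho_j=P(K=j\mid T_j)$. Since $\tilde q_j$ is a function of $T_j$,
$$E\log\frac{\tilde q_K}{\rho_K}\le E\frac{\tilde q_K}{\rho_K}-1\le\sum_jE\tilde q_j-1\le2r\delta.$$
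Thus
$$\sum_jE\phi(q_j)\ge E\log(1/\rho_K)-2r\delta.\tag{4}$$

We now compute the right side. Let $G_j$ be the distribution function of $T_j$, and put $G=\prod_jG_j$, $T=\max_jT_j$ and $U=G(T)$. Then $U$ is uniform on $(0,1)$ and $\rho_K=U/G_K(T)$.

Let $(K',T',U')$ be an independent copy of $(K,T,U)$. We have $P(K'=j,\,T'\in dt)=\prod_{i\ne j}G_i(t)\,dG_j(t)$. Hence, whenever $G(t)>0$,
$$\log\frac1{G_j(t)}=\int_t^\infty\frac{dG_j}{G_j}=E\,\frac{\mathbb I_{\{K'=j,\ T'>t\}}}{U'}.$$
Using $E\log(1/U)=1$ and the symmetry between the two copies, we obtain
$$E\log\frac1{\rho_K}=1-\frac12E\,\frac{\mathbb I_{\{K=K'\}}}{\max(U,U')}=1-\frac12\int_0^\infty\sum_jm_j(u)^2\,\frac{du}{u^2},\tag{5}$$
where $m_j(u)=P(K=j,\,U\le u)$.

We have $0\le m_j(u)\le\mu_j$ and $\sum_jm_j(u)=\min(u,1)$. So the $i$ largest of these numbers have sum at most $\min(u,S_i)$. The vector $(m_j(u))_j$ is therefore majorized by the vector of lengths of the intervals $[0,u]\cap(S_{j-1},S_j]$.

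A sum of squares increases under majorization. It follows that the last expression in (5) is at least its value for the joint law in which $K=j$ exactly when $U\in(S_{j-1},S_j]$. By the middle expression in (5), that value is
$$1-\sum_j\int_{S_{j-1}}^{S_j}\frac{u-S_{j-1}}u\,du=\Psi(\mu).$$
Letting $\delta\to0$ in (4) ends the proof. $\triangle$

For the second part, give $\{0,1\}^d$ the law under which the bits are independent and equal to $1$ with probability $p\in(0,1)$. A bit will indicate whether a classifier is present.

For $h:\{0,1\}^d\to[0,1]$, let $h^{s,0}$ and $h^{s,1}$ be the functions obtained by fixing bit $s$, and let $\bar h^s=(1-p)h^{s,0}+ph^{s,1}$. Define
$$\Pi_sh=\begin{cases}h&\text{where }h^{s,0}\le h^{s,1},\\ \bar h^s&\text{where }h^{s,0}>h^{s,1}.\end{cases}$$
Thus $\Pi_s$ preserves the average over bit $s$, and $(\Pi_sh)^{s,1}=\max(h^{s,1},\bar h^s)$. This is the pooling of adjacent violators [3]. The idea of repairing monotonicity one coordinate at a time, without increasing the violations in the other coordinates, is taken from [9].

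We measure violations by
$$\Gamma(u,v)=\frac{((u-v)^+)^2}u,\qquad\mathcal E_s(h)=E\,\Gamma(h^{s,0},h^{s,1}),$$
with $\Gamma(0,v)=0$. Note that $0\le\Gamma(u,v)\le u$ for $u,v\ge0$. The next estimate is a one-sided relative of the modified logarithmic Sobolev inequality of [16].

**Lemma 4.2** *For every $h:\{0,1\}^d\to[0,1]$,*
$$E\phi(\Pi_d\cdots\Pi_1h)\le E\phi(h)+p\sum_{s=1}^d\mathcal E_s(h).$$

**Proof:** Let $u>v\ge0$. Bounding $\phi$ by its tangent at $u$, and then using $\log x\le x-1$, gives
$$\phi((1-p)u+pv)-(1-p)\phi(u)-p\phi(v)\le p\Big(v\log\frac vu+u-v\Big)\le p\,\Gamma(u,v).$$
So $E\phi(\Pi_sh)\le E\phi(h)+p\,\mathcal E_s(h)$. It remains to show that $\mathcal E_s(\Pi_ih)\le\mathcal E_s(h)$ for $i\ne s$.

Fix all bits except $i$ and $s$. Let $u_b$ and $v_b$ be the values of $h^{s,0}$ and $h^{s,1}$ when bit $i$ equals $b$. The function
$$\Gamma(u,v)=\sup_{c\ge0}\{2c(u-v)-c^2u\}$$
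is jointly convex. If $\Pi_i$ pools both pairs $(u_0,u_1)$ and $(v_0,v_1)$, then $E\Gamma(u_b,v_b)$ does not increase, by Jensen's inequality. If it pools neither, nothing changes.

If it pools exactly one pair, then $(u_0-u_1)(v_0-v_1)\le0$. Let $b'$ be an independent copy of the bit $b$. Then
$$E\Gamma(u_b,v_b)-E\Gamma(u_{b'},v_b)=p(1-p)\big[\Gamma(u_0,v_0)+\Gamma(u_1,v_1)-\Gamma(u_0,v_1)-\Gamma(u_1,v_0)\big].$$
This is nonnegative, because $-\partial_v\Gamma(u,v)=2(1-v/u)^+$, read as $0$ at $u=0$, is nondecreasing in $u$. In $E\Gamma(u_{b'},v_b)$ the two arguments are independent. By Jensen's inequality, replacing the pooled one by its mean does not increase this expectation. $\triangle$

We shall pool the indicator of each class separately. The resulting functions no longer add up to $1$, so they do not define a rule. The key fact is that they do come from a single decision once each class is given its own copy of the bits. In the construction, the copy belonging to class $j$ can only move the decision to $j$, as in the expansion moves of [6].

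**Lemma 4.3** *Let $a_1,\dots,a_r:\{0,1\}^d\to[0,1]$ have sum $1$. There are independent random vectors $\xi^1,\dots,\xi^r$, each with the above law on $\{0,1\}^d$, and a random class $J$ such that*
$$P(J=j\mid\xi^j)=(\Pi_d\cdots\Pi_1a_j)(\xi^j),\qquad j=1,\dots,r.$$

**Proof:** We show by induction on $s$ that $(\xi^1,\dots,\xi^r,J)$ can be constructed so that:

- each vector has its own first $s$ bits, and the last $d-s$ bits are common to all the vectors;
- these $rs+d-s$ bits are independent Bernoulli$(p)$ variables;
- $P(J=j\mid\xi^j)=(\Pi_s\cdots\Pi_1a_j)(\xi^j)$ for every $j$.

For $s=0$, take one common vector $\xi$ and draw $J$ with probabilities $a_j(\xi)$.

Suppose the construction is done for $s-1$, and put $h_j=\Pi_{s-1}\cdots\Pi_1a_j$. Let $R$ consist of all the bits except the common bit $\xi_s$. Let $R_j$ be the part of $R$ that belongs to $\xi^j$.

Given $R$, draw two classes $J_0,J_1$ independently, with $P(J_b=j\mid R)=P(J=j\mid R,\xi_s=b)$. Since $\xi_s$ is independent of $R$,
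$$P(J_b=j\mid R_j)=h_j^{s,b}(R_j).$$
Take new independent Bernoulli$(p)$ bits $\zeta_1,\dots,\zeta_r$, and define
$$J'=\begin{cases}J_1&\text{if }\zeta_{J_1}=1,\\J_0&\text{otherwise.}\end{cases}$$
The bit $\zeta_{J_1}$ is Bernoulli$(p)$ and independent of $(R,J_0,J_1)$. Hence
$$P(J'=j\mid R_j)=\bar h_j^s.\tag{6}$$

Put $\kappa_j=P(J'=j\mid R_j,\zeta_j=1)$. If $J_1=j$ and $\zeta_j=1$, then $J'=j$, so $\kappa_j\ge h_j^{s,1}$. Switching $\zeta_j$ from $0$ to $1$ either leaves $J'$ unchanged or makes it equal to $j$, so $\kappa_j\ge\bar h^s_j$. We can therefore choose $c_j=c_j(R_j)\in[0,1]$ with
$$c_j\kappa_j+(1-c_j)\bar h^s_j=\max(h_j^{s,1},\bar h^s_j).$$

Given $R$, and independently of all else, let $\zeta_j'$ equal $\zeta_j$ with probability $c_j$, and a fresh Bernoulli$(p)$ bit otherwise. Conditionally on $R$, the $\zeta'_j$ are independent Bernoulli$(p)$ bits. Moreover,
$$P(J'=j\mid R_j,\zeta_j'=1)=c_j\kappa_j+(1-c_j)\bar h_j^s=(\Pi_sh_j)^{s,1}.$$
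By (6), the corresponding probability given $\zeta'_j=0$ is $(\Pi_sh_j)^{s,0}$. We complete the step by using $\zeta_j'$ as bit $s$ of $\xi^j$ and $J'$ as the class. $\triangle$

Pooling preserves means, so the class $J$ of Lemma 4.3 has law $Ea=(Ea_1,\dots,Ea_r)$. The three lemmas together give
$$\Psi(Ea)\le\sum_jE\phi(a_j)+p\sum_j\sum_s\mathcal E_s(a_j).\tag{7}$$
We now transfer this inequality to ensembles, allowing a probability vector in place of a decision.

**Lemma 4.4** *For each $t\ge0$, let $A_t=(A_t^1,\dots,A_t^r)$ be a probability vector that is a symmetric measurable function of $Z_1,\dots,Z_t$. If $N$ is an independent Poisson variable with mean $\lambda>0$, then*
$$\Psi(EA_N)\le\sum_jE\phi(A_N^j)+\lambda\sum_jE\,\Gamma(A_N^j,A_{N+1}^j).\tag{8}$$

**Proof:** Take $d>\lambda$ and $p=\lambda/d$, and condition on $Z_1,\dots,Z_d$. For $x\in\{0,1\}^d$, let $a(x)$ be the vector assigned to the outputs $(Z_i:x_i=1)$, and let $\hat\mu$ be its mean over $x$. Apply (7) and take expectations. By symmetry,
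$$E\Psi(\hat\mu)\le\sum_jE\phi(A^j_B)+\lambda\sum_jE\,\Gamma(A^j_{B'},A^j_{B'+1}),$$
where $B$ and $B'$ are binomial with parameters $(d,p)$ and $(d-1,p)$, independent of the outputs. As $d\to\infty$ both laws converge in total variation to that of $N$. The right side therefore converges to the right side of (8).

Similarly $E\hat\mu\to EA_N$. The vectors $a(x)$ and $a(x')$ are independent when $x$ and $x'$ have disjoint supports. For independent $x,x'$ the supports meet with probability at most $dp^2$, so $\operatorname{Var}\hat\mu_j\le\lambda^2/d$. Since $\Psi$ is bounded and continuous, $E\Psi(\hat\mu)\to\Psi(EA_N)$. $\triangle$

**Proposition 4.5** *Consider any combining rule applied to $N$ i.i.d. outputs, where $N$ is an independent Poisson variable with mean $\lambda>0$. If $D_N$ has law $\mu$, then*
$$E(\text{number of decisive classifiers})=\lambda P(D_{N+1}\ne D_N)\ge\Psi(\mu).$$
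*For every $\mu$ and every $\lambda\ge\log(1/\mu_1)$, the maximum rule ensemble of section 3 attains equality.*

**Proof:** The identity follows from symmetry and $tP(N=t)=\lambda P(N=t-1)$. Apply Lemma 4.4 to $A_t^j=\mathbb I_{\{D_t=j\}}$. Then $\phi(A^j_t)=0$ and $\sum_j\Gamma(A_t^j,A_{t+1}^j)=\mathbb I_{\{D_{t+1}\ne D_t\}}$, which gives the inequality. Equality is (2). $\triangle$

For a fixed size, only the function $f_n$ is available. We apply Lemma 4.4 to its conditional expectations.

**Proposition 4.6** *There is an absolute constant $C$ with the following property. Let $0\le m<n$ and $\varepsilon=1-m/n$. Consider any combining rule and any i.i.d. outputs, and let $\mu$ be the law of $D_n$. Then:*

*(i) if $D_n'$ is the decision obtained after replacing the last $n-m$ outputs by independent copies,*
$$P(D_n'\ne D_n)\ge2\varepsilon\big(\Psi(\mu)-C\varepsilon^{1/3}\log(r/\varepsilon)\big);$$

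*(ii) every early decision $\hat D$ satisfies*
$$P(\hat D\ne D_n)\ge\varepsilon\big(\Psi(\mu)-C\varepsilon^{1/3}\log(r/\varepsilon)\big).$$

*For the ensemble of section 3, with $\hat D=D_m$, these probabilities are at most $2\varepsilon r^\varepsilon\Psi(\mu)$ and $\varepsilon r^\varepsilon\Psi(\mu)$ respectively.*

**Proof:** Write $D=D_n$ and $\nu=P(D_n'\ne D)$. The pairs $(\hat D,D)$ and $(\hat D,D_n')$ have the same law, so $\nu\le2P(\hat D\ne D)$. Thus (ii) follows from (i), and the last assertion follows from (3).

We prove (i). Since $\Psi\le1$, we may assume that $\nu\le2\varepsilon$. By increasing $C$, we may also assume that $\varepsilon$ is below a small absolute constant.

Split the outputs into $\ell=\lfloor1/\varepsilon\rfloor$ blocks $W_1,\dots,W_\ell$ of size $n-m$ and a smaller remainder. Resampling a set $I$ of outputs changes $D$ with probability
$$1-\sum_jE\big[P(D=j\mid Z_i,\ i\notin I)^2\big].$$
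This equals $\nu$ for a block. By symmetry and Jensen's inequality, it is at most $\nu$ for the remainder.

Let $\mathcal F_t$ be generated by $W_1,\dots,W_t$. Define $A_t^j=P(D=j\mid\mathcal F_t)$ for $t\le\ell$, and $A_t=\mu$ for $t>\ell$. Each $A_t$ is symmetric in the blocks and has mean $\mu$. We apply Lemma 4.4 with the blocks as outputs and with
$$\sigma=\varepsilon^{-2/3},\qquad\lambda=\ell-2\sigma>0.$$
Call $t$ *typical* if $\sigma\le\ell-t\le3\sigma$. By the Poisson tail bound,
$$P(N\text{ is not typical})\le2\exp\Big(-\frac{\sigma^2}{2(\lambda+\sigma)}\Big)\le2\exp\big(-\tfrac12\varepsilon^{-1/3}\big)\le\varepsilon^2.\tag{9}$$
We now bound the two terms of (8) for a typical $t$.

*The entropy term.* Resample, one after another, the last $\ell-t$ blocks and the remainder, and call the resulting decision $D''$. Then
$$P(D''\ne D)\le(3\sigma+1)\nu\le8\varepsilon^{1/3}.$$
Given $\mathcal F_t$, the variables $D$ and $D''$ are independent. Fano's inequality [7] bounds the conditional entropy of $D$ given $\mathcal F_t$ by $x\log(er/x)$, where $x=P(D''\ne D)$. Hence
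$$\sum_jE\phi(A_t^j)\le8\varepsilon^{1/3}\log(r/\varepsilon).\tag{10}$$

*The term in $\Gamma$.* Let $\theta_j$ be the conditional probability of $\{D=j\}$ given all outputs outside $W_{t+1}$. Then
$$\sum_jE\theta_j(1-\theta_j)=\nu,\qquad E(\theta_j\mid\mathcal F_{t+1})=A_t^j.$$
Put $\Delta_j=(A_t^j-A_{t+1}^j)^+$. Conditioning the pointwise inequality
$$\theta_j-\mathbb I_{\{D=j\}}\le\theta_j^2\,\mathbb I_{\{D\ne j\}}+\theta_j(1-\theta_j)$$
on $\mathcal F_{t+1}$ gives $\Delta_j\le\alpha_j+\beta_j$, where
$$\alpha_j=E(\theta_j^2\,\mathbb I_{\{D\ne j\}}\mid\mathcal F_{t+1}),\qquad\beta_j=E(\theta_j(1-\theta_j)\mid\mathcal F_t).$$
Here we used that $\theta_j$ does not depend on $W_{t+1}$. Since $\Delta_j\le A_t^j$, on $\{A_t^j>0\}$ we have
$$\Gamma(A_t^j,A_{t+1}^j)\le\alpha_j+\beta_j\Delta_j/A_t^j.\tag{11}$$
The first part satisfies
$$\sum_jE\alpha_j=E\sum_j\theta_j^2(1-\theta_j)=E\sum_{i<j}\theta_i\theta_j(\theta_i+\theta_j)\le\frac\nu2.$$

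For the second part, fix $W_1,\dots,W_t$ and condition also on $D=j$. The law of $(W_{t+1},\dots,W_\ell)$ then has density $A_\ell^j/A_t^j\le1/A_t^j$ with respect to the original product law. Its relative entropy is thus at most $\log(1/A_t^j)$.

Its $\ell-t$ marginals are equal, and the first has density $A^j_{t+1}/A^j_t$. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Pinsker's inequality [7] therefore gives
$$E(\Delta_j/A_t^j\mid\mathcal F_t)\le\sqrt{\frac{\log(1/A_t^j)}{2\sigma}},$$
because the left side is the total variation distance between that marginal and the law of a block.

When $A_t^j\ge\varepsilon^2/r$, this bound is at most $\varepsilon^{1/3}\sqrt{\log(r/\varepsilon)}$. When $A_t^j<\varepsilon^2/r$, we use $\Gamma(A_t^j,A_{t+1}^j)\le A_t^j$ in place of (11). Since $\beta_j$ is $\mathcal F_t$-measurable and $\sum_jE\beta_j=\nu$,
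$$\sum_jE\,\Gamma(A_t^j,A_{t+1}^j)\le\frac\nu2+\nu\,\varepsilon^{1/3}\sqrt{\log(r/\varepsilon)}+\varepsilon^2.\tag{12}$$

For every $t$, typical or not, the left sides of (10) and (12) are at most $\log r$ and $1$. We insert (9), (10) and (12) into (8), and use $\lambda\le1/\varepsilon$ and $\nu\le2\varepsilon$. This gives
$$\Psi(\mu)\le\frac\nu{2\varepsilon}+8\varepsilon^{1/3}\log\frac r\varepsilon+2\varepsilon^{1/3}\sqrt{\log\frac r\varepsilon}+2\varepsilon+\varepsilon^2\log r,$$
which proves (i). $\triangle$

We can now answer the questions of section 2. In a Poisson ensemble of mean size at least $\log(1/\mu_1)$, the least expected number of decisive classifiers is exactly $\Psi(\mu)$. For fixed $r$ and $m/n\to1$, the least probability of a different early decision is $(1-m/n)(\Psi(\mu)+o(1))$. Both optima are taken over all symmetric rules and all laws of the outputs, and the maximum rule attains both.

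## 5 Numerical examples

The values in this section are computed from formulas, and no simulation is involved. For $r$ equally likely decisions, (1) becomes
$$\Psi=\frac1r\log\frac{r^r}{r!}=1-\frac{\log(2\pi r)}{2r}+O(r^{-2}).$$
Table 1 compares this value with three others.

- The Poincaré inequality on Poisson space, applied to the indicator of each class, gives the lower bound $(1-1/r)/2$.
- Two-class bounds, applied to all ways of merging the classes into two groups, cannot give more than $(1-1/r)\log2$. To see this, spread that total evenly over the pairs of classes. A group of probability $x\ge1/2$ then has boundary $2x(1-x)\log2\ge x\log(1/x)$, so every two-class bound is satisfied.
- If the reported class is uniform and independent of the confidence, the maximum rule gives $1-1/r$ as $\lambda\to\infty$.

Table 1: Expected number of decisive classifiers for equally likely decisions

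| $r$ | 2 | 3 | 5 | 17 | 100 |
|---|---|---|---|---|---|
| Poincaré bound | 0.250 | 0.333 | 0.400 | 0.471 | 0.495 |
| Ceiling for two-class bounds | 0.347 | 0.462 | 0.555 | 0.652 | 0.686 |
| **Exact minimum $\Psi$** | **0.347** | **0.501** | **0.652** | **0.862** | **0.968** |
| Maximum rule, class independent of confidence | 0.500 | 0.667 | 0.800 | 0.941 | 0.990 |

Two remarks mark the limits of the results.

- The last row shows that the maximum rule does not attain $\Psi$ for every law of the outputs.
- The ensemble of section 3 is not optimal for every ratio $k=m/n$. Take two classes and average *a posteriori* probabilities of mean $1/2$ and positive variance. By the central limit theorem, $P(D_m\ne D_n)\to\arccos(\sqrt k)/\pi$, whereas (3) gives $2^{-k}-1/2$. At $k=0.9$ these values are $0.102$ and $0.036$. At $k=1/4$ they are $0.333$ and $0.341$, so there the average is better.

## 6 Conclusion

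For i.i.d. outputs, arbitrary symmetric combining rules and any number of classes with prescribed decision probabilities, we obtained:

- the exact minimum of the expected number of decisive classifiers, for a Poisson ensemble of mean size at least $\log(1/\mu_1)$;
- the sharp first-order constant, as $m/n\to1$, in the probability that a decision based on $m$ classifiers differs from the decision of all $n$.

In both cases the maximum rule with $r-1$ extreme levels is optimal. We have not determined the exact optimum for a fixed ratio $m/n<1$.
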